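\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{mathptmx}
\usepackage{amsmath}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{lemma}{Lemma}

\title{\LARGE \bf Rules of the Road Revisited: Short Proofs of Safety\\
and Sparse-Traffic Liveness for a Finite Fleet}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Traffic rules for autonomous vehicles are only as convincing as the proof that they work. Cai, Phan-Minh, Chung and Murray proposed a decentralized protocol for vehicles with inertia and argued, through thirteen lemmas, that it is safe at every density and live in sparse traffic. After fixing the definitions that they leave open, we prove both guarantees with one elementary lemma. Like them, we assume at most two lanes per direction, a safe initial state that contains all vehicles, and traffic lights and intersection rules that meet their specification. For liveness we add one hypothesis: a vehicle at rest intends a speed of at most one. This is automatic when the maximum acceleration is one, and we show that it cannot simply be omitted otherwise. Our sparsity condition is $N<M$, for $N$ vehicles and a shortest loop of $M$ cells. It improves on the original $N<M-1$ and is sharp.
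\end{abstract}

\section{Introduction}
Before a set of driving rules is trusted, someone has to read the argument for its correctness. Such arguments tend to be long, because vehicles cannot stop at once, decide concurrently, and wait for one another around loops.

One approach is to impose the same rules on every agent, as with social laws \cite{shoham} and Responsibility-Sensitive Safety \cite{rss}. The protocol of Cai, Phan-Minh, Chung and Murray \cite{cai} is of this kind. It combines a ranked list of specifications with a token scheme derived from the Drinking Philosophers problem \cite{chandy}. Its safety proof goes through four precedence relations and the actions available under each. Its liveness proof combines token fairness, inductions along road segments, an induction over the segments, and a separate argument for loops. The guarantees also appear in \cite{thesis,journal}. Our statements and comparisons refer to the text of \cite{cai} only.

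The principles we use are known. Keeping braking trajectories or reserved spaces disjoint is the basis of the safety proofs in \cite{bekris,hilscher,bozga}, and the invariance of safe backup plans is already the strategy of \cite{cai}. Bozga and Sifakis \cite{bozga} reduce progress to the case in which all vehicles have stopped. That deadlock needs a circular wait is classical \cite{coffman} and is applied to robots in \cite{sahin}. Closest to our liveness argument, Lin et al.\ \cite{lin} show that a floor of first-in-first-out segments empties by excluding full cycles and counting the segments left on all routes. These works concern other protocols, and we use none of their theorems.

Two observations shorten the proofs for \cite{cai}. For safety, the only fact needed about inertia is that a follower may always go slower and a braking leader may always go faster. For liveness, a finite fleet can make only finitely many moves, so it suffices to examine a permanent standstill. There, one cross-section of one road, holding at most two agents, decides the matter. No fairness argument or induction over the network is required.

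This paper contributes: 1) a precise reading of the protocol, 2) a short safety proof under the assumptions on lights and turns used in \cite{cai}, 3) a short liveness proof for $N<M$ agents that start from rest at unit speed, again with intersections specified as in \cite{cai}, and 4) scenarios in which liveness fails if the bound, the starting rule or the finiteness of the fleet is dropped.

\section{Game and Road Network Environment}
Sections II--IV restate the model of \cite{cai}. That paper uses dynamic safety, destination reachability and forward progress without defining them, and we supply definitions. Where it relies on a figure (for occupancy, tiers and the decision tree), we list the properties we need, inferred from its prose and proofs. Our theorems are about the model so stated.

The road network is a finite grid of horizontal and vertical roads. A \emph{bundle} consists of one or two adjacent lanes with a common direction. A \emph{row} is a cross-section of a bundle, so it has one or two cells. Different bundles overlap only in intersections, which cut them into \emph{segments}. The last row before an intersection is a \emph{stop line}.

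Each agent stands on a cell and belongs to the bundle that matches its heading. In every time-step the agents of a bundle act from front to back. Two agents in the same row are \emph{abreast} and act simultaneously. No order is imposed between bundles. An agent leaves the network when it reaches its goal.

\begin{definition}[Row Graph]
The nodes of the row graph are the rows of all segments. Each row points to the next row of its segment. A stop line points to the first row of every segment that may be entered from it.
\end{definition}

\section{Agent Class}
\subsection{Dynamics and Routes}
All agents share the positive integers $v_{\max}$, $a_{\max}$ and $b=-a_{\min}$. An action of an agent with speed $v$ consists of a maneuver and a new integer speed $w$, where
\[
\max(v-b,0)\le w\le \min(v+a_{\max},v_{\max}).
\]
The action \emph{covers} a set of cells, including the one where it ends. A moving agent vacates its starting cell. From row $x$ there are three kinds of maneuver.
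\begin{enumerate}
\item A \emph{straight} action covers rows $x+1,\dots,x+w$ of the agent's lane, or the agent's own cell if $w=0$.
\item A \emph{lane change} ends in row $x+w$ of the other lane. It covers cells in exactly the rows $x+1,\dots,x+w$, and both cells of at least one of them. It is available at speed $1$ and possibly at higher speeds.
\item A \emph{turn} has speed $1$, and starts in the lane on the side of the turn with an intersection cell directly ahead. It covers cells ahead in that lane and then leaves the bundle on that side. It stays within the intersection and the first row beyond it.
\end{enumerate}

Each agent has a \emph{route}: a finite sequence of rows, including those inside intersections, with prescribed cells at its turns and at its goal.

\subsection{Backup Plans}
The \emph{backup action} $a_{bp}$ is the slowest straight action.

\begin{definition}[Plan and Conflict]
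The \emph{plan} of an action is the motion that performs this action in step $0$ and the backup action in every later step. Actions of two agents \emph{conflict} if their plans cover a common cell in the same step.
\end{definition}

Thus a conflict is either an immediate collision or the loss of a safe backup plan, as in \cite{cai}. Deleting step $0$ from a plan leaves the plan of the next backup action. In step $k$, a straight plan with speed $w$ from row $x$ covers the rows
\begin{equation}\label{eq:plan}
\min(x_k+1,x_{k+1}),\ \dots,\ x_{k+1},
\end{equation}
where $x_k=x+\sum_{0\le j<k}\max(w-jb,0)$. Both ends of this interval are nondecreasing in $w$.

\subsection{Perception}
The \emph{bubble} of an agent is defined to contain every cell from which another agent has a plan meeting one of its own. A test for conflicts therefore gives the same answer in the bubble as in the whole network, and we need not mention bubbles again.

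\section{The Agent Protocol}
\subsection{Behavioral Profile}
\begin{definition}[Lawful Action]\label{def:lawful}
An action is \emph{lawful} if:
\begin{enumerate}
\item its plan keeps to the road and the legal direction, and has no lane change that starts in or touches an intersection;
\item its plan follows the route, and halts in a cell from which the rest of the route can be driven at speed $1$ subject to 1) (destination reachability);
\item if its plan touches an intersection, it is approved by the traffic-light, clearance and left-turn oracles.
\end{enumerate}
\end{definition}

As in \cite{cai}, the intersection oracles approve an action only together with the braking that follows it. Conditions 1) and 2) also pass to the tail of a plan. Hence \emph{after a lawful action, the backup action is lawful}.

An action is \emph{dynamically safe} if it conflicts with none of the actions taken in this time-step by the agents ahead in the same bundle.

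The profile selects two actions, with ties broken arbitrarily. The \emph{intention} $a_i$ is selected without regard to dynamic safety. It is lawful if possible, and subject to this it has positive speed if possible (forward progress). The \emph{best straight action} $a_{st}$ is selected at the agent's turn. It is lawful and dynamically safe whenever some straight action is.

\subsection{Conflict-Cluster Resolution}
Suppose agent $A$ intends a lane change. Its \emph{flag} (maximum yielding is not enough) is raised if this intention conflicts with the backup action of an agent abreast of or behind it in its bundle. Otherwise $A$ sends a \emph{request} to each such agent whose intention conflicts with its own. Agents with other intentions raise no flag and send nothing.

The \emph{cluster} of $A$ consists of the agents to which it sends a request or from which it receives one. Agents are strictly ranked by token count (the time since their last forward progress) and then by ID. An agent \emph{wins} if it outranks every member of its cluster, which may be empty.

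\subsection{Action Selection Strategy}
\begin{itemize}
\item[R1.] An agent that receives a request and does not win takes $a_{bp}$.
\item[R2.] An agent that wins takes $a_i$, provided that its flag is down and $a_i$ is dynamically safe.
\item[R3.] Every other agent takes $a_{st}$ or $a_{bp}$. Our proofs allow either choice.
\end{itemize}

\section{Formal Guarantees}
The lights and intersection oracles are specified in \cite{cai} by what they achieve, and we treat them in the same way. Appendix~B describes one implementation. Safety uses three assumptions, whose origins in \cite{cai} are given in parentheses.
\begin{itemize}
\item[A1.] All $N$ agents are on the network at $t=0$. They follow the protocol, see the lights and communicate without error. Static obstacles are off the road. (Assumptions 1, 2, 5, 6 and 8.)
\item[A2.] Lawful agents that drive straight through an intersection on crossing roads do not collide. (Assumptions 3 and 4.)
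\item[A3.] A turn, including the steps that complete it, is approved only if it is safe against lawful agents of other bundles in any order of play. That is, it collides with none of them, and conflicts with none that ends the step in the same bundle. (The left-turn oracle and the right-turn clause of the traffic-light oracle.)
\end{itemize}
Liveness uses three more.
\begin{itemize}
\item[A4.] A lawful agent does not stay in an intersection forever. (The clearance oracle and the appendix on traffic lights.)
\item[A5.] Suppose all agents stand still outside intersections, and an agent at a stop line finds the first row of its next segment empty. Then the intersection oracles eventually approve its next move at speed $1$. (Assumption 7 and the oracles: on green, or at the change to red for a left turn.)
\item[A6.] An agent at rest selects its intention among the actions of speed at most $1$.
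\end{itemize}
Assumption A6 is our addition. It is vacuous for $a_{\max}=1$, the value used in the simulations of \cite{cai}. Section~\ref{sec:fast} shows that for $a_{\max}=2$ the original liveness statement can fail without it.

\subsection{Safety Guarantee}
Let $P_t$ assert that, at the start of time-step $t$, the agents are on distinct cells, their backup actions are lawful, and no two backup actions in the same bundle conflict. Let $Q_t$ assert that the actions taken in time-step $t$ cover pairwise disjoint sets of road cells.

We use Lemma~\ref{lem:mono} of Appendix~A, which says that no conflict is created when (a) a straight-driving follower slows down, or (b) a leader in the same lane does anything other than brake.

\begin{theorem}[Safety]\label{thm:safety}
Under A1--A3, $P_0$ implies $P_t$ and $Q_t$ for all $t$. In particular, $P\Rightarrow\square Q$. Moreover, all intentions and all actions taken are lawful.
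\end{theorem}

\begin{proof}
Assume $P_t$. We prove $Q_t$ and $P_{t+1}$.

\emph{1) Agents in different rows of a bundle.} Let $A$ be ahead of $B$. The action taken by $A$ does not conflict with the backup action of $B$. If they share a lane, this follows from $P_t$ and Lemma~\ref{lem:mono}(b). If not, $A$ can enter the lane of $B$ only by a lane change, which requires its flag to be down.

So every backup action is lawful and dynamically safe. Therefore every $a_{st}$ has both properties and every $a_i$ is lawful. By R1--R3, every action taken has both properties. In particular, the actions of $A$ and $B$ do not conflict.

\emph{2) Agents abreast.} If neither of $A$ and $B$ changes lane, their plans stay on opposite sides of the line between the lanes. So let $A$ take a lane change $\alpha$. Then $A$ has won and its flag is down, which settles the case in which $B$ takes its backup action.

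Suppose $B$ takes another action. Its intention does not conflict with $\alpha$, since otherwise it would have received a request from $A$, lost, and braked by R1. This intention is not a lane change, because the slower of two opposite lane changes fills a row that the other one meets. It is not a turn, because $\alpha$ is lawful and so the next row is outside the intersections. Hence it is straight.

Thus $B$ raises no flag and sends no request, and it wins because R1 did not apply. It therefore takes its intention, unless that is dynamically unsafe and it takes $a_{st}$. In the latter case, $a_{st}$ and all slower straight actions are dynamically safe by Lemma~\ref{lem:mono}(a), so $a_{st}$ is slower than the intention. By Lemma~\ref{lem:mono}(a) again, it does not conflict with $\alpha$.

\emph{3) Conclusion.} Actions taken in the same bundle do not conflict. All actions are lawful, so agents in different bundles do not collide, by A3 if one is turning and by A2 otherwise. This gives $Q_t$, and distinct cells at time $t+1$. Two agents that share a bundle at time $t+1$ either shared one at time $t$ or fall under A3, so their actions did not conflict. Their new backup plans are tails of these lawful plans, which gives $P_{t+1}$.
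\end{proof}

The proof remains valid if reachability is omitted from Definition~\ref{def:lawful}. It also remains valid if a moving agent is taken to cover its starting cell, in which case the interval \eqref{eq:plan} begins at $x_k$.

\subsection{Liveness Guarantee}
\begin{definition}[Sparse Traffic]
A \emph{loop} is a closed walk of cells that follows legal directions and is not confined to one intersection. Let $M$ be the least number of cells outside intersections on a loop, with $M=\infty$ if there is no loop. Traffic is \emph{sparse} if $N<M$.
\end{definition}

Every cycle of the row graph has at least $M$ rows. Indeed, fix one lane in each bundle. The chosen lanes of crossing bundles meet inside their intersection, so following them around the cycle gives a loop with one cell in each of its rows.

\begin{theorem}[Liveness]\label{thm:liveness}
Under A1--A6, if $P_0$ holds and $N<M$, then every agent reaches its goal.
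\end{theorem}

\begin{proof}
\emph{1) Traffic comes to a standstill.} By Theorem~\ref{thm:safety} all actions are lawful, so every action of positive speed advances an agent along its finite route. Hence from some time on nobody moves. Suppose that some agents remain. They are at rest, and by A4 they are outside the intersections.

\emph{2) Some row has room ahead.} Fewer than $M$ rows are occupied, so the occupied rows contain no cycle of the row graph. Choose an occupied row $r$ with no occupied successor. An agent in $r$ has a lawful backup action, so it can drive the rest of its route at speed $1$. The first move of that drive is lawful at once if $r$ is not a stop line, and eventually if it is, by A5. At that time, some agent in $r$ intends to move. Let $A$ be the highest-ranked such agent.

\emph{3) Agent $A$ moves.} By A6 its intention has speed $1$. Its plan therefore covers only intersection cells and cells in successors of $r$, all of which are empty. Since everyone stands still, the intention is dynamically safe and the flag is down.

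Let $B$ be in the cluster of $A$. Its intention conflicts with that of $A$, so it too is a move, and has speed $1$ by A6. One of the two intentions is a lane change. The plan of this lane change lies in the row that follows the sender's row in its segment, and a move at speed $1$ can reach that row only from the sender's row. So $B$ is in $r$, and $A$ outranks it.

Thus $A$ wins and moves by R2, a contradiction.
\end{proof}

The proof works for any strict ranking of the agents. It uses neither the token update nor the lower bound that \cite{cai} places on red phases to make room for lane changes.

\section{Limiting Scenarios}
The following scenarios use the intersection rules of Appendix~B. In each, a right turn leads in one action from a stop line to the nearest cell of the next segment.

\subsection{A Full Loop}
Surround a block clockwise by four one-way, two-lane segments of length $L\ge4$, so that $M=4L$, and let $a_{\max}=b=1$. Fill the inner lane with $M$ agents at rest, each with no tokens and each routed to turn right at the next corner. The agents at the stop lines cannot turn, by A3, and the others are then held by dynamic safety. So $N<M$ cannot be relaxed to $N\le M$.

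\subsection{Fast Starts}\label{sec:fast}
Now let $a_{\max}=v_{\max}=2$ and drop A6. In two of the four segments, number the last four rows $1,\dots,4$. Remove the agent in row $2$ and shift the agent $C$ in row $3$ to the outer lane. Let the ID of $C$ beat that of the agent $A$ in row $1$. Then $N=M-2$, which satisfies the sparsity condition of \cite{cai}.

The only lawful move of $C$ is a lane change to the inner cell of row $4$. Break ties so that $A$ intends to go straight at speed $2$, and the remaining agents not at stop lines intend to go straight at speed $1$. The plan of $A$ also halts in the inner cell of row $4$. So $C$ sends $A$ a request, and $A$ loses and stays. But that cell is occupied, so $C$ stays too, and everyone else is blocked as before. All token counts rise together, and the situation repeats forever.

\subsection{Endless Arrivals}
The assumptions of \cite{cai} place all agents on the road at $t=0$, while its simulations also spawn agents later. Arrivals that preserve $P$ do not affect safety. Finitely many such arrivals do not affect liveness if fewer than $M$ agents are present after the last one, since Theorem~\ref{thm:liveness} applies from then on.

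Endless arrivals can cause starvation. Let a one-lane eastbound road cross two one-lane northbound roads, with a single cell $c$ between the intersections. Agent $A$ waits at the first stop line to drive east. Repeat three phases:
\begin{enumerate}
\item A new northbound agent turns right onto $c$ and stops at the red light ahead.
\item Agent $A$ gets a green light. It cannot clear the intersection, so it may not enter.
\item The first intersection returns to northbound traffic. Then the second light releases the agent on $c$, which drives to its goal.
\end{enumerate}
There is no loop and at most two agents are ever present, yet $A$ never moves. No request is sent, so its tokens do not help.

\section{Conclusion and Future Work}
With intersections that meet their specification, the safety of the protocol follows from the monotonicity of braking. For a finite, sparse fleet that starts from rest at unit speed, liveness follows from inspecting one row at a standstill. Extending liveness to endless arrivals would require a rule that shares the exits of an intersection fairly among its approaches.

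\section*{Appendix}
\subsection*{A. Safety Lemma}
\begin{lemma}[Monotonicity]\label{lem:mono}
Let $A$ and $B$ be on distinct cells of one bundle, with $B$ abreast of or behind $A$. Suppose that an action $\alpha$ of $A$ does not conflict with a straight action $\beta$ of $B$.
\begin{itemize}
\item[(a)] No straight action of $B$ slower than $\beta$ conflicts with $\alpha$.
\item[(b)] If $A$ and $B$ share a lane and $\alpha$ is the backup action, then no action of $A$ conflicts with $\beta$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S_k$ be the set of cells in the lane of $B$ that the plan of $\alpha$ covers in step $k$. We claim that, under $\beta$, agent $B$ ends step $k$ strictly behind every cell of $S_k$. Since $B$ covers each cell that it enters and there is no conflict, it suffices that $B$ starts step $k$ strictly behind them. For $k=0$ this follows from the starting positions. For $k\ge1$, the set $S_k$ is empty unless $A$ ended the previous step in a cell of $S_{k-1}$. By induction that cell is ahead of $B$, and $A$ does not move backward. This proves the claim.

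(a) By \eqref{eq:plan}, a slower action leaves $B$ no farther forward at the end of any step.

(b) By \eqref{eq:plan}, a faster straight action does not move the rearmost cell of $S_k$ backward. A lane change or turn from row $x$ covers cells of the lane only in step $0$ and only in rows beyond $x$, while the rearmost cell of $S_0$ is in row $x$ or $x+1$. In each case $B$ stays behind all cells that $A$ covers in the lane.
\end{proof}

\subsection*{B. An Implementation of the Intersection Rules}
This example is not used in the proofs of the theorems. Suppose that routes turn at most once per intersection. Give green to one approach at a time, cyclically, with an all-red interval between phases. Approve a plan that touches the intersection only if its speed is at most $1$ and either the agent is already inside, or it enters from the stop line on green while the intersection and the first row of its exit are empty. Start with no backup plan touching an intersection.

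Then A5 holds, and stopping inside after an approved move is approved. An intersection is used by at most two agents at once. They entered abreast, so their paths are disjoint, and no other plan meets these paths. This gives A2 and A3. It also shows that an agent inside receives no request and has a dynamically safe intention. It therefore advances in every step, which gives A4.

\end{document}
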